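# BLIND DECONVOLUTION OF NONNEGATIVE SIGNALS UNDER GAUSSIAN ERRORS WITH AN UNKNOWN INCREASING VARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance of a measurement error depends on the unobserved signal, deconvolution methods usually require this dependence to be known, or to be learned from replicates or instruments. We show that for Gaussian errors a shape constraint can replace such information. Let $X=Z+\sqrt{v(Z)}\,\varepsilon$, where $Z\ge0$, $\varepsilon$ is standard normal and independent of $Z$, and $v$ is an arbitrary unknown nondecreasing function. Then the law of $X$ determines the joint law of $Z$ and $v(Z)$. The same holds for isotropic errors in $\mathbb R^d$, with the coordinatewise order, if $Z$ is bounded or $v$ tends to infinity. Neither the monotonicity nor the lower bound on $Z$ can be omitted. For $Z\in[0,1]$ and an unknown bounded $v$ whose slope is bounded away from zero, the minimax rate in Wasserstein distance is $1/\log n$. If in addition the density of $Z$ has Hölder smoothness $\beta$ on $\mathbb R$ and $v$ has smoothness $\beta+1$, the minimax rate of the mean integrated square error is $(\log n)^{-2\beta}$. Both rates are already unavoidable for a known linear $v$.

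**AMS subject classifications.** 62G05, 62G20, 62E10, 35R30, 60J45

**Key words.** Statistical inverse problems, errors in variables, blind deconvolution, identifiability, minimax convergence rates, heat equation

## 1. Introduction

We consider the recovery of the distribution of a signal $Z$ from $n$ independent copies of

$$X=Z+\sqrt{v(Z)}\,\varepsilon. \tag{1.1}$$

Here $\varepsilon$ is standard normal and independent of $Z$, and the variance function $v$ is *unknown*. Each signal is measured only once. For given $v$ the law of $X$ is a linear transform of the law of $Z$. For unknown $v$ two functions have to be found from one, and the first question is whether this is possible at all.

Bissantz, Hohage, Munk & Ruymgaart [4, §4.2] propose (1.1) as an example of quasi-deconvolution. Their motivation is the photometry of star clusters, where the variance is a monotone function of brightness. Their convergence theory for spectral regularization takes the forward operator to be known and injective. Its application to dependent errors [4, §5.5] concerns smooth perturbations of finitely smoothing convolutions and does not include (1.1).

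For Gaussian errors of known constant variance, a density of smoothness $\beta$ on the line can be estimated with squared error of order $(\log n)^{-\beta}$ (Fan [11]; see also [4]). For bounded signals the optimal Wasserstein rate is $\log\log n/\log n$ (Wu & Yang [22]). An unknown *constant* variance is identifiable under conditions on the characteristic function or the support of $Z$ (Butucea & Matias [6], Schwarz & Van Bellegem [19]). Unknown error laws are treated by Delaigle & Hall [7] and Gassiat, Le Corff & Lehéricy [12], and laws varying between observations by Delaigle & Meister [8]. In all these results the error is independent of the signal. Work on an unknown *dependence* on the signal relies on replicates (Staudenmayer, Ruppert & Buonaccorsi [20], Sarkar et al. [17]) or on instruments (Hu & Schennach [13]).

Model (1.1) is also a normal mixture over both mean and variance. Such mixtures are not identifiable in general (Teicher [21]). Closest to our aim is the paper of Bruni & Koch [5], which states uniqueness results for mixtures over compact sets with unknown smooth mean and variance functions. We do not use these results, and §4 shows that compactness and smoothness alone cannot give uniqueness.

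We prove that (1.1) is identifiable whenever $Z$ is bounded below and $v$ is nondecreasing. No density, moment, continuity or strict monotonicity is needed. For bounded signals and bounded variance functions with slope bounded away from zero, we prove a logarithmic stability estimate and determine the minimax rates. The Wasserstein rate is $1/\log n$. In terms of rates, an unknown variance function of this kind is therefore more favorable than a known constant variance.

The proofs treat variance as time. The mixing distribution becomes a heat source on the graph of $v$, and two competing models give two such graphs. Backward uniqueness for the heat equation shows that the two temperatures agree outside the region between the graphs. Monotonicity and positivity then force the sources to agree. For the stability estimate we construct explicit approximate solutions of the Dirichlet problem between the graphs, with bounds that remain uniform where the graphs touch or cross.

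Section 2 fixes the model and the estimators, and §3 states the main results. Counterexamples are given in §4 and applications in §5. The results of §3 are proved in §6.

## 2. Framework

### 2.1. Noise model

Let $(Z,V)$ have law $\mu$ on $\mathbb R^d\times[0,\infty)$, and let $\varepsilon\sim N(0,I_d)$ be independent of $(Z,V)$. We write $K\mu$ for the law of

$$X=Z+\sqrt V\,\varepsilon .$$

Model (1.1) is the case $d=1$, $V=v(Z)$. The Wasserstein distance of order one for the Euclidean metric is denoted by $W_1$.

### 2.2. Assumption on the signal and the variance

We order $\mathbb R^d$ coordinatewise and put $\mathbf 1=(1,\dots,1)$. A nondecreasing function $v:[0,\infty)^d\to[0,\infty)$ is extended by $-\infty$ to the rest of $\mathbb R^d$. Its one-sided limits are $v^\pm(x):=\lim_{t\searrow0}v(x\pm t\mathbf 1)$.

**Assumption 1.** *We have $Z\in[0,\infty)^d$, and for some nondecreasing $v$*

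$$v^-(Z)\le V\le v^+(Z)\qquad\text{a.s.} \tag{2.1}$$

*If $d\ge2$, then in addition the restriction of $\mu$ to $\mathbb R^d\times[0,w]$ has bounded support for every $w>0$.*

Condition (2.1) holds if $V=v(Z)$. The additional condition holds if $Z$ is bounded, or if $v(z)\to\infty$ as $|z|\to\infty$ in the orthant.

### 2.3. Smoothness classes

For estimation we take $d=1$ and fix $A\ge1$ and $\beta>0$. The Hölder space $C^\beta$ consists of the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the last of which is Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. We use three classes.

* $\mathcal C(A)$ consists of the laws on $[0,A]^2$ whose support is totally ordered. It contains all models (1.1) with $0\le Z\le A$ and nondecreasing $v\le A$.
* $\mathcal M(A)$ consists of the laws of $(\gamma(V),V)$, where $0\le V\le A$ and $\gamma:\mathbb R\to[-A,A]$ is $A$-Lipschitz.
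* $\mathcal F(\beta,A)$ consists of the pairs $(f,v)$, where $f$ is a density supported in $[0,1]$ with $\|f\|_{C^\beta(\mathbb R)}\le A$, and $v:[0,1]\to[0,A]$ satisfies $\|v\|_{C^{\beta+1}}\le A$ and $v'\ge1/A$. The associated $\mu$ is the law of $(Z,v(Z))$ with $Z\sim f$.

By inverting $v$ one sees that $\mathcal M(A)$ contains all models (1.1) with

$$0\le Z\le1,\qquad 0\le v\le A,\qquad v(z')-v(z)\ge (z'-z)/A\quad\text{for }0\le z<z'\le1. \tag{2.2}$$

### 2.4. Minimum distance estimators

Let $\mathbb P_n$ be the empirical law of $X_1,\dots,X_n$. In any of the three classes, fix a sequence of models whose laws $\mu$ are $W_1$-dense in the class. Let $\hat\mu$ be the first member of the sequence with

$$W_1(K\hat\mu,\mathbb P_n)\le\inf_{\mu}W_1(K\mu,\mathbb P_n)+1/n, \tag{2.3}$$

where the infimum is over the class. Such a member exists, because coupling gives

$$W_1(K\mu,K\mu')\le W_1(\mu,\mu')+W_1(\mu,\mu')^{1/2}.$$

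We write $\hat\gamma$ or $(\hat f,\hat v)$ for the functions belonging to $\hat\mu$. Below, $c$ and $C$ denote positive constants depending only on $A$ and $\beta$.

## 3. Identifiability and MISE estimates

### 3.1. Identifiability

**Theorem 1.** *Let $\mu_1$ and $\mu_2$ satisfy Assumption 1, with possibly different functions $v_1$ and $v_2$. If $K\mu_1=K\mu_2$, then $\mu_1=\mu_2$.*

Thus in (1.1), with $Z\ge0$ and $v$ nondecreasing, the law of $X$ determines the law of $Z$. It also determines $v$ almost everywhere with respect to that law. The lower bound $0$ can be replaced by any finite bound, which need not be known, since two competing models can be translated together.

### 3.2. Stability

**Theorem 2.** *Let $d=1$, $0<\delta\le1/2$ and $W_1(K\mu_1,K\mu_2)\le\delta$.*

1. *If $\mu_1,\mu_2\in\mathcal M(A)$, with functions $\gamma_1,\gamma_2$, then*
$$W_1(\mu_1,\mu_2)+\int|\gamma_1(w)-\gamma_2(w)|\,\mu_2(\mathrm dz,\mathrm dw)\le\frac{C}{\log(1/\delta)}. \tag{3.1}$$
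2. *If $\mu_i$ is associated with $(f_i,v_i)\in\mathcal F(\beta,A)$ for $i=1,2$, then*
$$\|f_1-f_2\|_\infty\le\frac{C}{(\log(1/\delta))^{\beta}},\qquad \sup_{\{f_2\ge1/A\}}|v_1-v_2|\le\frac{C}{(\log(1/\delta))^{\beta+1}}. \tag{3.2}$$

### 3.3. Rates of convergence and comparison with known variance

**Theorem 3.** *Let $d=1$ and $n\ge2$, and define the estimators by (2.3) over the class in question.*

1. *Uniformly over $\mathcal M(A)$,*
$$\mathbf E\,W_1(\hat\mu,\mu)\le C/\log n. \tag{3.3}$$
2. *Uniformly over $\mathcal F(\beta,A)$,*
$$\mathbf E\,\|\hat f-f\|_{L^2}^2\le\mathbf E\,\|\hat f-f\|_\infty^2\le C(\log n)^{-2\beta}, \tag{3.4}$$
$$\mathbf E\sup_{\{f\ge1/A\}}|\hat v-v|\le C(\log n)^{-\beta-1}. \tag{3.5}$$
3. *Uniformly over $\mathcal C(A)$, $\mathbf E\,W_1(\hat\mu,\mu)\to0$ as $n\to\infty$.*
4. *Let $A$ be sufficiently large, depending on $\beta$. Then the orders in (3.3)–(3.5) are minimax optimal, in (3.4) for both norms. The lower bounds for (3.3) and (3.4) hold even if it is known that $v(z)=3/2+z$. On $\mathcal C(A)$ the minimax $W_1$-risk is at least $c(\log n)^{-1/2}$ for large $n$.*

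**Remark 4.** The last assertion shows that the slope condition in (2.2) cannot be omitted in (3.3). We do not determine the exact rate on $\mathcal C(A)$, nor rates for $d\ge2$. Problem (2.3) is nonconvex, and we make no claim about its computational cost. Theorem 2 applies equally to any other method that fits a member of the class to the data.

## 4. Noise models violating Assumption 1

Stopping Brownian motion at a barrier, as in Root's solution of the Skorokhod embedding problem [16], produces many representations of a single normal law.

**Proposition 5.** *Let $v:\mathbb R\to[0,\infty)$ be continuous with $v(1)<2$. Then there is a nondegenerate $Z$ with $v(Z)<2$ such that $Z+\sqrt{v(Z)}\,\varepsilon\sim N(1,2)$.*

*Proof.* Let $B$ be a standard Brownian motion, and let $T$ be the first time $t$ at which $2-t=v(1+B_t)$. Then $0<T\le2$. Put $Z=1+B_T$, so that $v(Z)=2-T$ and $\mathbf{Var}\,Z=\mathbf ET>0$. By the strong Markov property, the conditional law of $1+B_2$ given $Z$ is $N(Z,v(Z))$. ∎

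The law $N(1,2)$ also arises from $Z=1$, $V=2$, which satisfies Assumption 1. Three choices of $v$ show the role of the hypotheses.

* For $v(z)=1+(z-1)^2$ we get $0<Z<2$. Monotonicity cannot be dropped, even for bounded signals and analytic, strictly positive variances.
* For $v(z)=1+e^{z-2}$ the variance is strictly increasing. Hence the lower bound on $Z$ cannot be dropped.
* For $v(z)=1+2e^{-z}$ we get $Z>\log2$ with a decreasing variance. Hence the bound must be on the side where the variance is small.

We do not know whether the additional condition for $d\ge2$ is needed.

## 5. Applications

### 5.1. Errors in variable problems

In the star cluster model of [4, §4.2], the error variance grows as the brightness falls. Suppose that brightness is bounded above. After a change of sign, Theorem 1 shows that the distribution of the measured brightness determines both the distribution of the true brightness and the variance function on it. No calibration sample is needed for identification. Theorem 3 gives rates under (2.2).

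### 5.2. Regression without side information

Schennach & Hu [18] identify regression functions without replicates or instruments, apart from exceptional cases, when the measurement error is independent of the regressor. For Gaussian errors and nonnegative regressors we can allow dependence and an arbitrary response.

**Corollary 6.** *Let $Y$ be a random vector, let $\varepsilon$ be independent of $(Y,Z,V)$, and let Assumption 1 hold. Then the law of $(X,Y)$ determines the law of $(Z,V,Y)$. In particular, it determines $\mathbf E[Y|Z]$ if $Y$ is integrable.*

*Proof.* If $\mathbf P(Y\in B)>0$, the conditional law of $(Z,V)$ given $Y\in B$ satisfies Assumption 1. Its image under $K$ is the conditional law of $X$. Apply Theorem 1. ∎

### 5.3. Normal variance-mean mixtures

The models $X=a+bV+\sqrt V\varepsilon$ are classical (Barndorff-Nielsen, Kent & Sørensen [2]). Belomestny & Panov [3] estimate a linear drift together with the mixing law. For bounded $V$ the mean function may be nonparametric as well. If $X=\gamma(V)+\sqrt V\varepsilon$ and the model lies in $\mathcal M(A)$, then (3.1) and the proof of Theorem 3 give

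$$\mathbf E\int|\hat\gamma(w)-\gamma(w)|\,\mu(\mathrm dz,\mathrm dw)\le C/\log n .$$

Here $\gamma$ need not be monotone.

## 6. Appendix: Proofs and auxiliary results

### 6.1. Heat potentials

We use the following special case of a theorem of Escauriaza, Seregin & Šverák [10]. It imposes no boundary condition.

**Lemma 7** ([10]). *Let $H\subset\mathbb R^d$ be a closed half-space and $w_0<w_1$. Let $u$ be smooth on $H\times[w_0,w_1]$, bounded together with each of its derivatives, and a solution of $\partial_wu+\frac12\Delta_xu=0$. If $u(\cdot,w_0)=0$ on $H$, then $u=0$ on $H\times[w_0,w_1]$.*

Let $G_t$ be the density of $N(0,tI_d)$ for $t>0$, and put $G_t=0$ for $t\le0$. Define

$$u_i(x,w):=\int G_{w'-w}(x-z)\,\mu_i(\mathrm dz,\mathrm dw'),\qquad (x,w)\in\mathbb R^{d+1}.$$

Off the support of $\mu_i$, this function is smooth, solves the equation of Lemma 7, and is therefore real analytic in $x$. On sets at positive distance from the support, it and each of its derivatives are bounded.

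Let $\xi_t=(x+B_t,w-t)$ be space-time Brownian motion started at $y=(x,w)$. If the starting point has law $\mu_i$, then $u_i$ is the density of the expected occupation measure:

$$\mathbf E_{\mu_i}\int_0^\infty\varphi(\xi_t)\,\mathrm dt=\int\varphi\,u_i\,\mathrm dx\,\mathrm dw,\qquad\varphi\ge0. \tag{6.1}$$

The next lemma is a form of the classical balayage principle (cf. Doob [9]). We include a proof.

**Lemma 8.** *Let $O\subset\mathbb R^{d+1}$ be open, and suppose that $T:=\inf\{t>0:\xi_t\in O\}$ is a.s. finite under both starting laws. If $u_1=u_2$ on $O$, then $\xi_T$ has the same law under $\mu_1$ and $\mu_2$.*

*Proof.* Let $\varphi\ge0$ be continuous with compact support. Put $a_t=\int_0^t1_O(\xi_s)\,\mathrm ds$ and, for $\kappa>0$,

$$h_\kappa(y)=\mathbf E_y\int_0^\infty\kappa e^{-\kappa a_t}\varphi(\xi_t)\,\mathrm da_t\in[0,\|\varphi\|_\infty].$$

Since $1-e^{-\kappa a_t}=\int_0^t\kappa e^{-\kappa(a_t-a_s)}\,\mathrm da_s$, Fubini's theorem and the Markov property give

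$$h_\kappa(y)+\kappa\,\mathbf E_y\int_0^\infty h_\kappa(\xi_s)\,\mathrm da_s=\kappa\,\mathbf E_y\int_0^\infty\varphi(\xi_t)\,\mathrm da_t .$$

The right side is bounded in $y$, because the last coordinate of $\xi$ moves at unit speed. By (6.1),

$$\int h_\kappa\,\mathrm d\mu_i=\kappa\int_O\varphi u_i-\kappa\int_Oh_\kappa u_i,$$

and both integrals are finite. So the left side does not depend on $i$.

As $O$ is open, $a_t=0$ for $t\le T$ and $a_t>0$ for $t>T$. Hence $\int h_\kappa\,\mathrm d\mu_i\to\mathbf E_{\mu_i}\varphi(\xi_T)$ as $\kappa\to\infty$. ∎

Continuation along horizontal lines, used in Step 1 below, also underlies the Runge theorem of Jones [14]. Step 2 is in the spirit of Loynes' comparison of two Root barriers [15].

**Proof of Theorem 1.** The functions $v_i^+$ and $v_i^-$ are upper and lower semicontinuous, respectively. Hence

$$U_i=\{(x,w):w>v_i^+(x)\},\qquad D_i=\{(x,w):w<v_i^-(x)\}$$

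are open, and by (2.1) they do not meet the support of $\mu_i$. The set $U_i$ is stable under decreasing $x$ and increasing $w$. The set $D_i$ is stable under the opposite moves. Put

$$O=(U_1\cap U_2)\cup(D_1\cap D_2).$$

*Step 1: $u:=u_1-u_2$ vanishes on $O$.* For $w<0$, the function $u_i(\cdot,w)$ is the convolution of $K\mu_i$ with $G_{-w}$. So $u=0$ for $w<0$. By Lemma 7, $u=0$ on $\{x_1\le-1\}\times\mathbb R$.

If $(x,w)\in U_1\cap U_2$, the ray $(x-t\mathbf 1,w)$, $t\ge0$, stays in $U_1\cap U_2$ and enters $\{x_1\le-1\}$. Analyticity along the ray gives $u(x,w)=0$.

Now let $(x,w)\in D_1\cap D_2$. There are $b\in\mathbb R$ and $\eta>0$ such that neither support meets $\{x_1>b\}\times(-\infty,w+\eta)$. For $d\ge2$ this follows from the last part of Assumption 1. For $d=1$, take $b=x$ and choose $\eta$ with $(x,w+\eta)\in D_1\cap D_2$. By Lemma 7, $u=0$ on $\{x_1\ge b+1\}\times(-\infty,w]$. Analyticity along the ray $(x+t\mathbf 1,w)$ gives $u(x,w)=0$.

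Every point $(x,-1)$ with $x\notin\partial[0,\infty)^d$ lies in $O$. So $T<\infty$ a.s., and Lemma 8 shows that $\xi_T$ has the same law under $\mu_1$ and $\mu_2$.

*Step 2: three properties of $T$.*

(i) *From a point $(x,w)\notin U_1\cup U_2$ we have $T=0$ a.s.* Indeed, let $x'-x\in(0,\infty)^d$ and $w'<w$. Then $w'<v_i^+(x)\le v_i^-(x')$ for both $i$, so $(x',w')\in D_1\cap D_2$. By Blumenthal's zero-one law, $B_t\in(0,\infty)^d$ at arbitrarily small times.

(ii) *Under $\mu_2$ we have $\xi_T\notin U_2$ a.s.* The starting point is outside $U_2$, so we may suppose $T>0$. By (i) and the strong Markov property, the path stays in $U_1\cup U_2$ during $[0,T)$. It does not visit $U_1\cap U_2$ during this time. Thus $[0,T)$ is the disjoint union of the two relatively open sets of times at which $\xi_t\in U_1$ and $\xi_t\in U_2$. The first contains $0$, so the second is empty. Since $U_2$ is open, $\xi_T\notin U_2$.

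(iii) *From a point $(x,w)\in U_2$ we have $\xi_T\in U_2$ with positive probability.* For some $\eta>0$, the set

$$R=\{(x',w'):x'\le x+\eta\mathbf 1,\ w'\ge w-\eta\}$$

is contained in $U_2$. With positive probability the path visits $\{x_1<0\}\times\mathbb R\subset O$ at a positive time before leaving $R$. On this event $\xi_T\in R$.

*Step 3.* By Step 1 and (ii), $\xi_T\notin U_2$ a.s. under $\mu_1$ as well. By (iii), $\mu_1(U_2)=0$. Symmetrically, $\mu_2(U_1)=0$. So both measures vanish on $U_1\cup U_2$, and (i) gives $T=0$ under both. The law of $\xi_T$ under $\mu_i$ is therefore $\mu_i$, and $\mu_1=\mu_2$. ∎

### 6.2. An approximate inverse between two curves

From now on $d=1$. We freeze the two curves at one level and absorb the resulting errors by a large parameter $\tau$. This device is standard for parabolic boundary value problems (Agranovich & Vishik [1]). Here we need bounds that are uniform in the gap between the curves, using only a bounded range of frequencies.

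Fix an even function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, which satisfies the Gevrey bounds $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$. Put

$$\rho(t)=\frac1{2\pi}\int\chi(\omega)e^{i\omega t}\,\mathrm d\omega,\qquad\rho_L(t)=L\rho(Lt),\qquad\theta_\Omega(t)=\frac{\Omega}{(1+\Omega|t|)^3}.$$

Then $\rho$ is an even Schwartz function with integral one, and all its moments of positive order vanish.

Let $\tau\ge1$ and $L=2^J\tau$ with $J\in\mathbb N$. The letter $\Omega$ runs through $\tau,2\tau,4\tau,\dots,L$. Constants $C$ do not depend on $\tau$ or $L$, whereas $C_\tau$ may depend on $\tau$. Set

$$\psi_\tau(\omega)=\chi(\omega/\tau),\qquad\psi_\Omega(\omega)=\chi(\omega/\Omega)-\chi(2\omega/\Omega)\quad(\Omega>\tau),$$

so that $\sum_\Omega\psi_\Omega=\chi(\cdot/L)$. For $\omega\in\operatorname{supp}\psi_\Omega$, the disc of radius $\Omega/8$ about $\tau+i\omega$ lies in

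$$\Sigma_\Omega=\{\lambda\in\mathbb C:\ \Omega/8\le|\lambda|\le3\Omega,\ |\arg\lambda|\le2\pi/3\}.$$

**Notation:** For given $\Omega$ and $t\in\mathbb R$ we write $a\preceq M$ if

$$|a(\lambda)|\le CM\exp\big(C\sqrt{\Omega|t|}\big)\qquad\text{for all }\lambda\in\Sigma_\Omega.$$

Such bounds can be multiplied, and $|t|\preceq\Omega^{-1}$.

**Lemma 9.** *If $a$ is holomorphic near $\Sigma_\Omega$ and $a\preceq M$, then*

$$\Big|\int\psi_\Omega(\omega)\,a(\tau+i\omega)\,e^{i\omega t}\,\mathrm d\omega\Big|\le CM\theta_\Omega(t).$$

*Proof.* Put $x=\Omega|t|$. By Cauchy's estimates and the Leibniz rule, the $j$-th derivative of $\psi_\Omega(\omega)a(\tau+i\omega)$ is bounded by $Me^{C\sqrt x}C_1^{j+1}(j!)^{3/2}\Omega^{-j}$ for some constant $C_1$. Integrate by parts $j=\lfloor(x/(eC_1))^{2/3}\rfloor$ times. This bounds the integral by $CM\Omega\exp(C\sqrt x-cx^{2/3})\le CM\theta_\Omega(t)$. ∎

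Now let $\mu_1,\mu_2\in\mathcal M(A)$ with $W_1(K\mu_1,K\mu_2)\le\delta$, and put $\nu=\mu_1-\mu_2$. Let $P_i$ denote both the law of $V$ under $\mu_i$ and its distribution function. Define

$$g=\gamma_1-\gamma_2,\qquad q(w)=e^{\tau w}(P_1(w)-P_2(w)),\qquad r(\mathrm dw)=e^{\tau w}g(w)P_2(\mathrm dw).$$

Both $q$ and $r$ are supported in $[0,A]$. For smooth $h$, add and subtract $\int h(\gamma_1(w),w)P_2(\mathrm dw)$ and integrate by parts. This gives

$$\int h\,\mathrm d\nu=-\int\frac{\mathrm d}{\mathrm dw}\big[h(\gamma_1(w),w)\big]e^{-\tau w}q(w)\,\mathrm dw+\int\!\!\int_0^1\partial_zh(\gamma_1(w)-\sigma g(w),w)\,\mathrm d\sigma\;e^{-\tau w}r(\mathrm dw). \tag{6.2}$$

We measure $r$ in the two norms

$$[r]_1=|r|(\mathbb R),\qquad[r]_\infty=\sup\{L\,|r|(I):I\text{ an interval of length }1/L\}.$$

**Lemma 10.** *Let $\eta=C\delta^{1/2}e^{CL}$ with $C$ sufficiently large. There are functions $R_1,R_2$ such that*

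$$|\rho_L*q|\le\eta+|R_1|,\qquad|\rho_L*r|\le\eta+|R_2|\qquad\text{on }\mathbb R,$$

*and for $p\in\{1,\infty\}$*

$$\|R_1\|_p\le C\tau^{-1/2}(\|q\|_p+[r]_p),\qquad\|R_2\|_p\le C\|q\|_p+C\tau^{-1/2}[r]_p. \tag{6.3}$$

*Proof. Step 1: the information in the data.* Let $D$ be the difference of the distribution functions of $K\mu_1$ and $K\mu_2$. Then $\|D\|_1\le\delta$ and $|D(x)|\le Ce^{-cx^2}$. For $k\in\mathbb C$, the Cauchy–Schwarz inequality gives

$$\Big|\int e^{kz+k^2w/2}\,\mathrm d\nu\Big|=\Big|k\int e^{kx}D(x)\,\mathrm dx\Big|\le C\delta^{1/2}e^{C|k|^2}. \tag{6.4}$$

*Step 2: test functions.* Let $k=\sqrt{2\lambda}$ be the principal root. On $\Sigma_\Omega$ we have $|k|\asymp\sqrt\Omega$ and $\operatorname{Re}k\ge|k|/2$. Put $S(\zeta)=\sinh\zeta/\zeta$, with $S(0)=1$. In the double sector $|\operatorname{Re}\zeta|\ge|\zeta|/2$, neither $\cosh$ nor $S$ has a zero, and

$$|\cosh\zeta|\ge ce^{|\operatorname{Re}\zeta|},\qquad|S(\zeta)|\ge\frac{ce^{|\operatorname{Re}\zeta|}}{1+|\zeta|}. \tag{6.5}$$

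For a level $s\in\mathbb R$ let $m=(\gamma_1(s)+\gamma_2(s))/2$, and define

$$H_1(z)=-\frac{\cosh(k(z-m))}{\lambda\cosh(kg(s)/2)},\qquad H_2(z)=\frac{\sinh(k(z-\gamma_1(s)))}{k\,S(kg(s))}.$$

With $\lambda=\tau+i\omega$, put

$$E_j(s)=\frac1{2\pi}\int\chi(\omega/L)e^{-i\omega s}\int e^{\lambda w}H_j(z)\,\mathrm d\nu\;\mathrm d\omega .$$

Each $H_j$ is a combination of $e^{kz}$ and $e^{-kz}$ with coefficients bounded by $Ce^{C|k|}$. As $|k|^2\le4L$ in the integral, (6.4) gives $|E_j(s)|\le\eta$.

On the other hand, write $t=w-s$. By (6.2),

$$E_j(s)=\frac1{2\pi}\int\chi(\omega/L)\Big(\int e^{i\omega t}a_j\,q(w)\,\mathrm dw+\int e^{i\omega t}b_j\,r(\mathrm dw)\Big)\mathrm d\omega, \tag{6.6}$$

where

$$a_j=-\lambda H_j(\gamma_1(w))-\gamma_1'(w)H_j'(\gamma_1(w)),\qquad b_j=\int_0^1H_j'(\gamma_1(w)-\sigma g(w))\,\mathrm d\sigma .$$

These symbols are holomorphic in $\lambda$ near each $\Sigma_\Omega$. We define $R_1=E_1-\rho_L*q$ and $R_2=E_2-\rho_L*r$. They are given by (6.6) with $a_1-1$ in place of $a_1$ and $b_2-1$ in place of $b_2$.

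*Step 3: three small symbols.* Put $\Delta=\max_i|\gamma_i(w)-\gamma_i(s)|$. Then $\Delta\le A\min(|t|,2)\le A\sqrt{2|t|}$, so

$$\Delta\preceq\Omega^{-1},\qquad e^{|k|\Delta}\preceq1 .$$

For $0\le\sigma\le1$, the point $\gamma_1(w)-\sigma g(w)$ is within $\Delta$ of $\gamma_1(s)-\sigma g(s)$. At $w=s$ we have

$$-\lambda H_1(\gamma_1(s))=1,\qquad b_1=0,\qquad b_2=1.$$

By (6.5), $|H_1^{(l)}(z)|\le C|k|^{l-2}e^{|k|\Delta}$ for $l=1,2$ and $|z-m|\le|g(s)|/2+\Delta$. The mean value inequality yields

$$a_1-1\preceq\Omega^{-1/2},\qquad b_1\preceq\Omega^{-1}.$$

In the same way,

$$|b_2-1|\le|k|\Delta e^{|k|\Delta}\,\frac{\int_0^1e^{\sigma|g(s)|\operatorname{Re}k}\,\mathrm d\sigma}{|S(kg(s))|}\preceq\Omega^{-1/2},$$

because the fraction is bounded by (6.5).

By Lemma 9, the integral kernels of these three symbols are bounded by $C\sum_\Omega\Omega^{-1/2}\theta_\Omega(t)$. For $\Omega\le L$ we have $\|\theta_\Omega*|q|\,\|_p\le C\|q\|_p$ and $\|\theta_\Omega*|r|\,\|_p\le C[r]_p$. Since $\sum_\Omega\Omega^{-1/2}\le C\tau^{-1/2}$, this accounts for all terms of (6.3) except $C\|q\|_p$.

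*Step 4: the symbol $a_2$.* With $\Delta_1=\gamma_1(w)-\gamma_1(s)$,

$$a_2=\frac{-(\lambda/k)\sinh(k\Delta_1)-\gamma_1'(w)\cosh(k\Delta_1)}{S(kg(s))}.$$

Put $a_0=-\lambda\Delta_1-\gamma_1'(w)$. Then $a_0\preceq1$, and by Taylor's formula the numerator differs from $a_0$ by a term $\preceq\Omega^{-1}$.

Let $x_\Omega=\sqrt\Omega\,|g(s)|$ and $\phi(x)=\min(x,1/x)$, with $\phi(0)=0$. By (6.5), $|1/S(kg(s))-1|\le Cx_\Omega$ if $x_\Omega\le1$, and $|1/S(kg(s))|\le C/x_\Omega$ otherwise. Hence

$$a_2-a_01_{\{x_\Omega\le1\}}\preceq\phi(x_\Omega)+\Omega^{-1}. \tag{6.7}$$

Suppose that $x_\Omega\le1$ for some $\Omega$, and let $\Omega_*$ be the largest such $\Omega$. The cutoffs with $\Omega\le\Omega_*$ sum to $\chi(\cdot/\Omega_*)$. The terms subtracted in (6.7) therefore have the combined kernel

$$-\Delta_1\big(\tau\rho_{\Omega_*}(t)+\rho_{\Omega_*}'(t)\big)-\gamma_1'(w)\rho_{\Omega_*}(t).$$

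Its modulus is at most $C\theta_{\Omega_*}(t)$, since $|\Delta_1|\le A|t|$ and $\tau\le\Omega_*$. Moreover, either $\Omega_*=L$ or $\phi(x_{\Omega_*})\ge2^{-1/2}$.

Together with Lemma 9, this shows that the kernel of $a_2$ is always bounded by

$$C\theta_L(t)+C\sum_\Omega\big(\phi(\sqrt\Omega\,|g(s)|)+\Omega^{-1}\big)\theta_\Omega(t). \tag{6.8}$$

The sums $\sum_\Omega\phi(\sqrt\Omega\,y)$ are bounded uniformly in $y\ge0$. So the integral of (6.8) over $w$ is at most $C$. Since $\phi$ is $1$-Lipschitz,

$$\phi(\sqrt\Omega\,|g(s)|)\le\phi(\sqrt\Omega\,|g(w)|)+2A\sqrt\Omega\,|t|.$$

As $\int\sqrt\Omega\,|t|\theta_\Omega(t)\,\mathrm dt=C\Omega^{-1/2}$, the integral of (6.8) over $s$ is also at most $C$. Thus this kernel acts boundedly on $L^1$ and on $L^\infty$, which completes the proof of (6.3). ∎

### 6.3. Stability and rates

**Proof of Theorem 2.** We take $(p,b)=(1,1)$ in Part 1 and $(p,b)=(\infty,\beta+1)$ in Part 2. In each case we will show that

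$$\|q\|_p\le\|R_1\|_p+C_\tau(\eta+L^{-b}),\qquad[r]_p\le C\|R_2\|_p+C_\tau(\eta+L^{-b}). \tag{6.9}$$

We first draw the consequence of (6.9). All the norms in it are finite. Insert (6.3) and fix $\tau$ large, depending only on $A$ and $\beta$. The second inequality gives $[r]_p\le C\|q\|_p+C_\tau(\eta+L^{-b})$. The first then gives $\|q\|_p\le\frac12\|q\|_p+C_\tau(\eta+L^{-b})$.

We may assume that $\delta$ is small, since the left sides of (3.1) and (3.2) are bounded. Choose the largest $L=2^J\tau$ with $\eta\le\delta^{1/4}$. Then

$$L\asymp\log(1/\delta),\qquad\|q\|_p+[r]_p\le CL^{-b}. \tag{6.10}$$

*Part 1.* The total variation of $q$ is at most $C_\tau$, so $\|q-\rho_L*q\|_1\le C_\tau/L$. Let $\tilde P(\mathrm dw)=e^{\tau w}P_2(\mathrm dw)$. This is a positive measure, and $g$ and $|g|$ are $2A$-Lipschitz. Therefore

$$[r]_1=\iint\rho_L(s-w)|g(w)|\,\tilde P(\mathrm dw)\,\mathrm ds\le\int|g(s)|\,|(\rho_L*\tilde P)(s)|\,\mathrm ds+\frac{C_\tau}L\le\|\rho_L*r\|_1+\frac{C_\tau}L .$$

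Outside $[-1,A+1]$, both $\rho_L*q$ and $\rho_L*r$ have $L^1$-norm at most $C_\tau/L$. Inside this interval we use Lemma 10. This proves (6.9), and hence (6.10).

By (6.2), $|\int h\,\mathrm d\nu|\le(1+A)\|q\|_1+[r]_1$ for every smooth $1$-Lipschitz function $h$. Also $\int|g|\,\mathrm dP_2\le[r]_1$. Now (3.1) follows from Kantorovich duality.

*Part 2.* We extend $\gamma_i=v_i^{-1}$ to a nondecreasing function with $\|\gamma_i\|_{C^{\beta+1}(\mathbb R)}\le C$ and $\gamma_i'\ge c$ on $[0,A]$. To do so, extend $\log\gamma_i'$ in $C^\beta$, exponentiate, multiply by a cutoff equal to one on $[0,A]$, and integrate. Lemma 10 then applies with a larger constant in place of $A$.

The law $P_i$ has the density $p_i=(f_i\circ\gamma_i)\gamma_i'$, and $\|p_i\|_{C^\beta(\mathbb R)}\le C$. Hence $\|q\|_{C^{\beta+1}}\le C_\tau$ and $\|q-\rho_L*q\|_\infty\le C_\tau L^{-\beta-1}$. This gives the first inequality in (6.9).

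For the second, identify $r$ with its density $\tilde pg$, where $\tilde p(w)=e^{\tau w}p_2(w)\ge0$. Put $N=\|\rho_L*r\|_\infty$. Let $M$ be a large constant, chosen below independently of $\tau$. We claim that

$$|r(w)|\le N+C_\tau L^{-\beta-1}\qquad\text{if }|g(w)|\le M/L. \tag{6.11}$$

Let $T_1$ and $T_2$ be the Taylor polynomials of $\tilde p$ and $g$ at such a point $w$, of degrees $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$. Then

$$r(w+t)-T_1(t)T_2(t)=\big(\tilde p(w+t)-T_1(t)\big)g(w+t)+T_1(t)\big(g(w+t)-T_2(t)\big).$$

The modulus of the right side is at most

$$C_\tau|t|^\beta(L^{-1}+|t|)+C_\tau(1+|t|^\beta)|t|^{\beta+1}.$$

Integrating against $\rho_L$, which reproduces polynomials, proves (6.11).

Away from the zeros of $g$ we use positivity. Let $\kappa(t)=C\rho(t/4)^2$, with $C$ such that $\kappa\ge1$ on $[-1,1]$, and put $\kappa_L(t)=L\kappa(Lt)$. The Fourier transform of $\kappa$ is supported in $[-\frac12,\frac12]$. Hence

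$$|\kappa_L*r|=|\kappa_L*\rho_L*r|\le CN.$$

Let $I$ be an interval of length $1/L$. If $|g|\le M/L$ on $I$, then (6.11) bounds $L|r|(I)$. Otherwise $|g(s)|>M/L$ for some $s\in I$. Since $g$ is Lipschitz, $r$ has one sign on $\{|w-s|\le cM/L\}$. For $M$ large this set contains $I$, and

$$L|r|(I)\le|(\kappa_L*r)(s)|+\int_{|w-s|>cM/L}\kappa_L(s-w)|r(w)|\,\mathrm dw\le CN+\tfrac12[r]_\infty .$$

Thus $[r]_\infty\le CN+C_\tau L^{-\beta-1}$. This proves (6.9) and (6.10). By Lemma 10, also $N\le CL^{-\beta-1}$.

It remains to return to the variable $z$. Fix $z\in[0,1]$. Let $I_z$ be the interval between $v_1(z)$ and $v_2(z)$, and let $\ell$ be its length. For $w\in I_z$, the point $z$ lies between $\gamma_1(w)$ and $\gamma_2(w)$. Therefore

$$|g(w)|=|\gamma_1(w)-z|+|\gamma_2(w)-z|\in[c\ell,C\ell].$$

If $\ell>0$, it follows that

$$P_2(I_z)\le C\ell^{-1}|r|(I_z)\le CL^{-\beta-1}. \tag{6.12}$$

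For $\ell\ge1/L$ the last step uses (6.10). For $\ell<1/L$ it uses (6.11), which applies on $I_z$ because $M$ is large. For $\ell=0$ we have $P_2(I_z)=0$.

The distribution function of $f_i$ satisfies $F_i(z)=P_i(v_i(z))$ on $[0,1]$. By (6.10) and (6.12), $\|F_1-F_2\|_\infty\le CL^{-\beta-1}$. Consequently

$$\|f_1-f_2\|_\infty\le\|\rho_L'*(F_1-F_2)\|_\infty+CL^{-\beta}\le CL^{-\beta}.$$

Finally, if $f_2(z)\ge1/A$, then $p_2(v_2(z))\ge c$. Since $p_2$ is uniformly Hölder continuous and $\ell\le A$, we get $P_2(I_z)\ge c\ell$. So (6.12) gives $\ell\le CL^{-\beta-1}$. ∎

For the lower bounds we match moments and use a Hermite expansion, following Wu & Yang [22].

**Lemma 11.** *Let $\mu_1,\mu_2$ be laws on $[0,1]\times[1,3]$. If the first $m$ moments of $K\mu_1$ and $K\mu_2$ agree, then the total variation distance between $K\mu_1$ and $K\mu_2$ is at most $Ce^{-m/8}$.*

*Proof.* The density of $K\mu_i$ with respect to $N(0,2)$ is square integrable, because all variances are at most $3<4$. Its coefficients $c_{ij}$ in the orthonormal Hermite basis satisfy

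$$\sum_{j\ge0}c_{ij}\frac{t^j}{\sqrt{j!}}=\int\exp\Big(\frac{tz}{\sqrt2}+\frac{t^2(w-2)}4\Big)\,\mathrm d\mu_i .$$

Cauchy's estimate on $|t|=\sqrt j$ gives

$$|c_{ij}|\le\sqrt{j!}\,j^{-j/2}e^{\sqrt j+j/4}\le Ce^{-j/8}.$$

We have $c_{1j}=c_{2j}$ for $j\le m$. Parseval's identity and the Cauchy–Schwarz inequality give the claim. ∎

**Proof of Theorem 3.** *Parts 1 and 2.* Let $F_X$ be the distribution function of $X$. Its tails are uniformly sub-Gaussian, so

$$\mathbf EW_1(\mathbb P_n,K\mu)\le n^{-1/2}\int\sqrt{F_X(1-F_X)}\,\mathrm dx\le Cn^{-1/2}.$$

By (2.3) and Markov's inequality, $W_1(K\hat\mu,K\mu)\le n^{-1/4}$ except on an event of probability at most $Cn^{-1/4}$. Outside this event we apply Theorem 2 with $\mu_1=\hat\mu$ and $\mu_2=\mu$. On the event, and for small $n$, we use that all losses are bounded.

*Part 3.* A law on $[0,A]^2$ lies in $\mathcal C(A)$ exactly when $\mu\otimes\mu$ vanishes on the open set $\{(z-z')(w-w')<0\}$. Hence $\mathcal C(A)$ is $W_1$-compact. Each of its members satisfies Assumption 1 with

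$$v(z)=\sup\big(\{0\}\cup\{w:(z',w)\in\operatorname{supp}\mu,\ z'\le z\}\big).$$

By Theorem 1, the continuous map $K$ is injective on $\mathcal C(A)$. Its inverse is therefore uniformly continuous, and we conclude as before.

*Part 4.* Let $m=\lceil16\log n\rceil$. For large $n$, two models as in Lemma 11 give laws of the whole sample at total variation distance at most $1/2$. By Le Cam's two-point argument, under one of the two models any estimator errs by at least half their separation with probability at least $1/4$. We construct suitable pairs.

Let $v_0(z)=3/2+z$. Let $f_0$ be a smooth density supported in $[0,1]$ with $f_0\ge1$ on $[\frac14,\frac34]$. Choose a smooth $\psi\ne0$ supported in $(0,1)$ with $\int\psi=0$, and put

$$h_y(z)=\sum_{j=0}^{2m-1}y_j\,\psi\big(4m(z-\tfrac14)-j\big),\qquad y\in[-1,1]^{2m}.$$

First keep $v_0$ fixed. The requirement that adding a multiple of $h_y$ to $f_0$ leaves the first $m$ moments of $X$ unchanged consists of $m$ homogeneous linear equations for $y$. An extreme point $y$ of the resulting section of the cube has at least $m$ coordinates of modulus one. For this $y$ we have $\|h_y\|_{L^2}\ge c$, and the primitive of $h_y$ has $L^1$-norm at least $c/m$.

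Let $c_0>0$ be a small constant. The densities $f_0\pm c_0h_y$ give two members of $\mathcal M(A)$ at $W_1$-distance at least $c/m$. The densities $f_0\pm c_0m^{-\beta}h_y$ give two members of $\mathcal F(\beta,A)$ at $L^2$-distance at least $cm^{-\beta}$. This proves that (3.3) and (3.4) are optimal.

Next keep $f_0$ fixed and put $v_y=v_0+c_0m^{-\beta-1}h_y$. The first $m$ moments of $X$ depend continuously on $y$. By the Borsuk–Ulam theorem on the boundary of the cube, they coincide for some pair $y,-y$ with $\max_j|y_j|=1$. The functions $v_y$ and $v_{-y}$ differ by at least $cm^{-\beta-1}$ somewhere in $[\frac14,\frac34]$. This proves that (3.5) is optimal.

Finally, let $N_m$ be distributed according to the $m$-point Gauss quadrature rule for $N(0,1)$. It has the first $2m-1$ normal moments and satisfies $|N_m|\le2\sqrt m$. Its second and fourth moments give $\mathbf E|N_m|\ge3^{-1/2}$ by Hölder's inequality. The two models

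$$(Z,V)=\Big(\frac12+\frac{N_m}{4\sqrt m},\,2\Big),\qquad(Z,V)=\Big(\frac12,\,2+\frac1{16m}\Big)$$

lie in $\mathcal C(A)$ and satisfy the hypothesis of Lemma 11. Their $W_1$-distance is at least $cm^{-1/2}$. ∎

## REFERENCES

[1] M. S. Agranovich and M. I. Vishik. Elliptic problems with a parameter and parabolic problems of general type. *Russian Math. Surveys*, 19(3):53–157, 1964.

[2] O. Barndorff-Nielsen, J. Kent, and M. Sørensen. Normal variance-mean mixtures and z distributions. *Internat. Statist. Rev.*, 50:145–159, 1982.

[3] D. Belomestny and V. Panov. Semiparametric estimation in the normal variance-mean mixture model. *Statistics*, 52:571–589, 2018.

[4] N. Bissantz, T. Hohage, A. Munk, and F. Ruymgaart. Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM J. Numer. Anal.*, 45:2610–2636, 2007.

[5] C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.*, 13:1341–1357, 1985.

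[6] C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11:309–340, 2005.

[7] A. Delaigle and P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Statist. Soc. B*, 78:231–252, 2016.

[8] A. Delaigle and A. Meister. Density estimation with heteroscedastic error. *Bernoulli*, 14:562–579, 2008.

[9] J. L. Doob. *Classical Potential Theory and Its Probabilistic Counterpart*. Springer, New York, 1984.

[10] L. Escauriaza, G. Seregin, and V. Šverák. Backward uniqueness for the heat operator in a half-space. *St. Petersburg Math. J.*, 15:139–148, 2004.

[11] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Stat.*, 19:1257–1272, 1991.

[12] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Stat.*, 50:303–323, 2022.

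[13] Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216, 2008.

[14] B. F. Jones, Jr. An approximation theorem of Runge type for the heat equation. *Proc. Amer. Math. Soc.*, 52:289–292, 1975.

[15] R. M. Loynes. Stopping times on Brownian motion: some properties of Root's construction. *Z. Wahrsch. Verw. Gebiete*, 16:211–218, 1970.

[16] D. H. Root. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.*, 40:715–718, 1969.

[17] A. Sarkar, B. K. Mallick, J. Staudenmayer, D. Pati, and R. J. Carroll. Bayesian semiparametric density deconvolution in the presence of conditionally heteroscedastic measurement errors. *J. Comput. Graph. Statist.*, 23:1101–1125, 2014.

[18] S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Am. Stat. Ass.*, 108:177–186, 2013.

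[19] M. Schwarz and S. Van Bellegem. Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.*, 80:236–241, 2010.

[20] J. Staudenmayer, D. Ruppert, and J. P. Buonaccorsi. Density estimation in the presence of heteroscedastic measurement error. *J. Am. Stat. Ass.*, 103:726–736, 2008.

[21] H. Teicher. On the mixture of distributions. *Ann. Math. Statist.*, 31:55–73, 1960.

[22] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.*, 48:1981–2007, 2020.
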